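\documentclass[reqno, 12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\date{}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\centerline{{\bf Kantorovich problems with a parameter:}}
\centerline{{\bf general spaces and costs of the first Baire class}}

\vskip .2in
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
We consider Kantorovich problems whose cost function and marginals depend measurably on a parameter.
Bogachev and Malofeev proved that the transportation cost and a suitable optimal plan are Borel
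in the parameter if the parameter space is Souslin, the marginals are given on Polish or Luzin spaces,
and the cost is lower semicontinuous. We show that one marginal can be given on an arbitrary measurable
space, the other can be any Radon measure on a Hausdorff space, and semicontinuity is needed in the second variable only.
This answers their question about Souslin spaces. We also determine all parameter spaces for which
the theorem is true: they are the measurable spaces in which every bianalytic set is measurable.
For finite costs we go beyond semicontinuity. If the strict sublevel sets in the second variable are $F_\sigma$,
in particular if the cost is of the first Baire class, then the transportation cost is measurable and there are
measurable $\eps$-optimal plans. Here $F_\sigma$ cannot be replaced by $G_\delta$,
finiteness cannot be dropped, and $\eps$ cannot be zero even if all minima are attained.

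\section{Introduction}

Let $\mu$ and $\nu$ be probability measures on measurable spaces $X$ and $Y$, and let
$h\colon X\times Y\to[0,+\infty]$ be measurable with respect to the product $\sigma$-algebra.
A plan is a measure on this $\sigma$-algebra with marginals $\mu$ and $\nu$, and $\Pi(\mu,\nu)$ is the set of all plans.
The Kantorovich problem concerns the transportation cost
$$
K_h(\mu,\nu)=\inf_{\sigma\in\Pi(\mu,\nu)} I_h(\sigma),\qquad I_h(\sigma)=\int h\,d\sigma .
$$
A plan is $\eps$-optimal if $I_h(\sigma)\le K_h(\mu,\nu)+\eps$, and optimal if this holds with $\eps=0$.

Now let the data $\mu_t$, $\nu_t$ and $h_t=h(t,\cdot,\cdot)$ depend measurably on a point $t$ of a measurable
space $(T,\cT)$. One would like the function
$$
K(t)=K_{h_t}(\mu_t,\nu_t)
$$
to be measurable, and one would like a measurable family of plans that are optimal for every~$t$.
If $\cT$ may be replaced by its universal completion, general selection theorems give this
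under broad assumptions. The difficulty is to keep the given $\sigma$-algebra.

For a fixed continuous cost on Polish spaces a measurable choice is given by Villani~\cite{V}.
Further results on problems with a parameter are due to Castaing, Raynaud de Fitte and Valadier~\cite{CRV},
Dedecker, Prieur and Raynaud de Fitte~\cite{DPR}, and Zhang~\cite{Zhang}.
Our starting point is the theorem of Bogachev and Malofeev \cite[Theorem~4.2]{BM}:
if $T$ is a Souslin space, $h$ is a finite Borel function, all $h_t$ are lower semicontinuous and
$K(t)<\infty$, then $K$ is Borel and there is a Borel family of optimal plans.
Their proof is for Polish or Luzin spaces $X$ and $Y$, and they ask whether Souslin spaces can be
allowed \cite[Remark~5.12(ii)]{BM}. For continuous costs they treat an arbitrary measurable space~$T$,
while for lower semicontinuous costs this case is left undecided.
Later work deals with density constraints~\cite{B22a}, nonlinear cost functionals~\cite{BM22}, and
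continuity in the parameter~\cite{BP}; see the survey~\cite{B22b}.
Recently Toneian~\cite{Ton} considered general Borel costs on Polish spaces. He showed that the
transportation cost is universally measurable but need not be Borel, and that optimal plans, when they exist,
can be selected measurably for almost every parameter.

We strengthen the theorem of Bogachev and Malofeev in three ways.
First, the answer to their question is positive. In fact $X$ needs no topology, $Y$ can be any Hausdorff space
on which the measures $\nu_t$ are Radon, the cost needs to be lower semicontinuous in $y$ only,
and infinite values are allowed (Theorem~\ref{t1}).

Second, we settle the case of a general parameter space. The function $K$ and suitable optimal plans are always
measurable with respect to the $\sigma$-algebra $\Delta(\cT)$ of bianalytic sets, and for no space $(T,\cT)$
is a smaller $\sigma$-algebra sufficient (Theorem~\ref{t3}). So the theorem holds over $(T,\cT)$ precisely when
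$\Delta(\cT)=\cT$. It fails for some coanalytic subsets of the line.

Third, the measurability of $K$ does not require semicontinuity. For finite costs it is enough that the sets
$\{y\colon h(t,x,y)<c\}$ be $F_\sigma$, and then there are measurable $\eps$-optimal plans (Theorem~\ref{t2}).
This covers all finite costs of the first Baire class, with no growth condition.
The limits of this result are described in Theorem~\ref{t4} and Proposition~\ref{p1}.

Several known ideas enter the proofs. Measurability of infima is derived from the theorem on sets with
$\sigma$-compact sections as in Brown and Purves~\cite{BrP}; in optimal transportation this theorem is used, for example,
in \cite{BM}, \cite{NZ} and~\cite{Ton}. Semicontinuity in one variable is the usual hypothesis in the theory of
Young measures~\cite{CRV}. For the role of bianalytic sets in section problems see Dellacherie~\cite{Del} and
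Louveau~\cite{Lou}. For a single problem with a finite Borel cost, convergence of the truncated transportation costs
follows from the duality theory of Beiglb\"ock, L\'eonard and Schachermayer \cite{BS},~\cite{BLS}.
We also need the corresponding plans to be measurable in the parameter, so we give a direct construction without duality
(Proposition~\ref{p-trunc}). All our counterexamples but one use Toneian's observation \cite[Theorem~2.1]{Ton}
that translation invariant costs on a compact group encode arbitrary minimization problems.

Section~2 fixes the terminology and Section~3 contains the statements. The positive results are proved in Section~4
and their sharpness in Section~5.

\section{Notation and terminology}

All measures are finite and nonnegative, and $\|\cdot\|$ is the variation norm.
We write $a\wedge b=\min(a,b)$. The sections of a set $S$ in a product are
$S_u=\{v\colon (u,v)\in S\}$ and $S^v=\{u\colon (u,v)\in S\}$.
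The Borel $\sigma$-algebra of a topological space $Y$ is $\cB(Y)$.
A Borel measure is Radon if it is inner regular with respect to compact sets.

A Souslin space is a Hausdorff continuous image of a Polish space.
Every Borel measure on such a space is Radon, and the Borel $\sigma$-algebra of a finite product
of Souslin spaces is the product of their Borel $\sigma$-algebras.
A subset of a Polish space is coanalytic if its complement is Souslin.
Souslin and coanalytic sets are measurable for every Borel measure. See \cite[Chapters~6 and~7]{B07}.

We denote by $C=\{0,1\}^{\N}$ the Cantor group, with coordinatewise addition modulo~$2$,
and by $\lambda$ its Haar probability measure. When convenient, the coordinates are indexed by another countable set.
Let $\cM$ be the space of Borel measures on $C\times C$ of mass at most~$1$ with the weak topology.
It is compact and metrizable, and $\cB(\cM)$ is generated by the functions $\sigma\mapsto\sigma(E)$ with Borel~$E$.
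The symbols $\Pi(\alpha,\beta)$ and $K_g(\alpha,\beta)$ are also used for measures $\alpha,\beta$ on $C$ with
$\|\alpha\|=\|\beta\|\le1$. The set $\Pi(\alpha,\beta)$ is nonempty and closed in~$\cM$.

A family of measures $m_t$, $t\in T$, is $\cT$-measurable if $t\mapsto m_t(E)$ is $\cT$-measurable for every measurable set~$E$.
For probability measures on a completely regular Souslin space this is the same as measurability of $t\mapsto m_t$
into the space of measures with the weak topology, see \cite[Section~2]{BM}.
By the monotone class theorem, $t\mapsto\int f(t,\cdot)\,dm_t$ is then measurable for every jointly measurable $f\ge0$.
Hence measurability of families is preserved by taking products, countable sums, images under measurable mappings, and by
multiplication by jointly measurable densities. In particular, $(t,\sigma)\mapsto I_{g_t}(\sigma)$ is
$\cT\otimes\cB(\cM)$-measurable for every measurable $g\ge0$ on $T\times C\times C$.
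For measurable families $\alpha_t,\beta_t$ the set $\{(t,\sigma)\colon\sigma\in\Pi(\alpha_t,\beta_t)\}$
belongs to $\cT\otimes\cB(\cM)$, since marginals can be tested on the countably many clopen sets.

For a $\sigma$-algebra $\cT$, let $\cS(\cT)$ be the class of all sets
\begin{equation}\label{e-souslin}
A=\bigcup_{a\in\N^\N}\bigcap_{k=1}^\infty A_{a_1,\ldots,a_k},\qquad A_{a_1,\ldots,a_k}\in\cT .
\end{equation}
This class is closed under countable unions, countable intersections, and the operation \eqref{e-souslin} itself
\cite[\S1.10]{B07}. Therefore the class of bianalytic sets
$$
\Delta(\cT)=\{A\subset T\colon A\in\cS(\cT),\ T\setminus A\in\cS(\cT)\}
$$
is a $\sigma$-algebra, $\cT\subset\Delta(\cT)\subset\cS(\cT)$, and $\Delta(\Delta(\cT))=\Delta(\cT)$.

By Souslin's theorem, $\Delta(\cT)=\cT$ for the Borel $\sigma$-algebra of a Souslin space \cite[\S6.6]{B07}.
The same equality holds for the product $\sigma$-algebra of any family of Polish spaces, since
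\eqref{e-souslin} involves only countably many coordinates. It also holds if $\cS(\cT)=\cT$,
as for complete probability spaces. On the other hand, $C$ contains disjoint coanalytic sets $T_0$ and $T_1$
that cannot be separated by a Borel set \cite[\S35.A]{Kech}. For $T=T_0\cup T_1$ and $\cT=\cB(T)$ we have
$T_0\in\Delta(\cT)\setminus\cT$.

\section{Transportation costs and plans depending on a parameter}

Let $(T,\cT)$ and $(X,\cA)$ be arbitrary measurable spaces and let $Y$ be a Hausdorff space.
Let $\mu_t$ be a $\cT$-measurable family of probability measures on $\cA$, let $\nu_t$ be a $\cT$-measurable
family of Radon probability measures on~$Y$, and let
$$
h\colon T\times X\times Y\to[0,+\infty]
$$
be $\cT\otimes\cA\otimes\cB(Y)$-measurable. Plans are measures on $\cA\otimes\cB(Y)$.
The value $K(t)=+\infty$ is allowed.

We consider three conditions. Each requires that, for every $t$ and $\mu_t$-almost every~$x$,
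the function $y\mapsto h(t,x,y)$ have the indicated property:

\smallskip
(L) it is lower semicontinuous;

(U) it is upper semicontinuous;

(F) the set $\{y\colon h(t,x,y)<c\}$ is $F_\sigma$ for every real $c$.
\smallskip

\noindent
Condition (L) implies (F). Condition (F) also holds for functions of the first Baire class in~$y$, that is, for
pointwise limits $f$ of continuous functions $f_n$, because
$\{f<c\}=\bigcup_{j,m}\bigcap_{n\ge m}\{f_n\le c-1/j\}$.

\begin{theorem}\label{t1}
Under condition {\rm(L)} the function $K$ is $\Delta(\cT)$-measurable, and there is a $\Delta(\cT)$-measurable family
of plans $\sigma_t\in\Pi(\mu_t,\nu_t)$ with $I_{h_t}(\sigma_t)=K(t)$ for all $t\in T$.
If {\rm(U)} holds as well, then $\Delta(\cT)$ can be replaced by $\cT$ in both assertions.
\end{theorem}

In the next theorem the infimum need not be attained.

\begin{theorem}\label{t2}
Suppose that $h_t<\infty$ almost everywhere with respect to $\mu_t\otimes\nu_t$ for every~$t$.

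{\rm(i)} Under condition {\rm(F)} the function $K$ is $\Delta(\cT)$-measurable, and for every $\eps>0$ there is a
$\Delta(\cT)$-measurable family of plans $\sigma_t\in\Pi(\mu_t,\nu_t)$ with
$$
I_{h_t}(\sigma_t)\le K(t)+\eps\quad\hbox{for all } t\in T.
$$
If for every $t$ there is exactly one optimal plan, then these plans form a $\Delta(\cT)$-measurable family.

{\rm(ii)} Under condition {\rm(U)} the function $K$ is $\cT$-measurable, and for every $\eps>0$ there is a
$\cT$-measurable family of $\eps$-optimal plans.
\end{theorem}

By the facts on Souslin spaces recalled in Section~2, these theorems contain the following statement.
Its first part answers the question in \cite[Remark~5.12(ii)]{BM}.

\begin{corollary}\label{c1}
Let $T$, $X$ and $Y$ be Souslin spaces, let $\mu_t$ and $\nu_t$ be Borel families of probability measures on $X$ and~$Y$,
and let $h\colon T\times X\times Y\to[0,+\infty]$ be a Borel function.

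{\rm(i)} If $h$ is lower semicontinuous in $y$, then $K$ is Borel and there is a Borel family of optimal plans.

{\rm(ii)} If $h$ is finite and of the first Baire class in $y$, then $K$ is Borel and
for every $\eps>0$ there is a Borel family of $\eps$-optimal plans.
\end{corollary}

The case of costs continuous in $y$ in Theorem~\ref{t1} contains \cite[Theorems~4.1 and~4.5]{BM}.
For lower semicontinuous costs the $\sigma$-algebra $\Delta(\cT)$ is the exact answer,
already for fixed marginals on a compact space.

\begin{theorem}\label{t3}
Let $(T,\cT)$ be a measurable space, $X=Y=C$, and $\mu_t=\nu_t=\lambda$.
Let $f\colon T\to[0,1]$ be any $\Delta(\cT)$-measurable function.
Then each of the following can be achieved by a $\cT\otimes\cB(C\times C)$-measurable cost with values in $[0,1]$
such that all $h_t$ are lower semicontinuous on $C\times C${\rm:}

{\rm(i)} $K=f${\rm;}

{\rm(ii)} $K=0$, the optimal plan $\sigma_t$ is unique for every $t$, and $f(t)$ is the integral against $\sigma_t$
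of a continuous function independent of~$t$.

Consequently, $K$ is $\cT$-measurable for all such costs if and only if $\Delta(\cT)=\cT$.
The same equality is necessary and sufficient for all such costs to admit $\cT$-measurable optimal plans.
\end{theorem}

Next we show that in Theorem~\ref{t2}(i) one can neither replace $F_\sigma$ by $G_\delta$ nor omit finiteness.
Either change requires as much of the parameter space as allowing all measurable costs.

\begin{theorem}\label{t4}
For a measurable space $(T,\cT)$ the following are equivalent{\rm:}

{\rm(a)} $\cS(\cT)=\cT${\rm;}

{\rm(b)} $K$ is $\cT$-measurable for all data described at the beginning of this section{\rm;}

{\rm(c)} $K$ is $\cT$-measurable whenever $X=Y=C$, $\mu_t=\nu_t=\lambda$, the cost takes only the values $0$ and $1$,
and all sets $\{h_t=0\}$ are $G_\delta${\rm;}

{\rm(d)} $K$ is $\cT$-measurable whenever $X=Y=C$, $\mu_t=\nu_t=\lambda$, the cost takes only the values $0$ and $+\infty$,
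and every set $\{h_t=0\}$ is the intersection of an open set and a closed set.
\end{theorem}

The costs in (c) are of the second Baire class, and those in (d) are of the first.
Condition (a) fails for the Borel $\sigma$-algebra of $[0,1]$.
The equivalence of (a), (b) and (c) is obtained by the argument of~\cite{Ton}; the new part is~(d).
Finally, $\eps$ cannot be zero in Theorem~\ref{t2}.

\begin{proposition}\label{p1}
Let $T=\N^\N$, $X=Y=C$, and $\mu_t=\nu_t=\lambda$. There is an upper semicontinuous function
$h\colon T\times C\times C\to[0,1]$ such that for every $t$ one has $K(t)=0$ and the minimum is attained,
but there is no Borel family of optimal plans.
\end{proposition}

\section{Auxiliary results and proofs}

We use the following known facts about $\sigma$-compact sections.

\vskip .1in
{\bf Theorem A.}
{\it Let $Z$ be a compact metric space and let $B\subset C\times Z$ be a Borel set.

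{\rm(i)} The set of $p\in C$ for which $B_p$ is $\sigma$-compact is coanalytic.

{\rm(ii)} If all $B_p$ are $\sigma$-compact, then $B$ is a countable union of Borel sets with compact sections.

{\rm(iii)} There are a coanalytic set $D\subset C$, containing every $p$ for which $B_p$ is nonempty and $\sigma$-compact,
and a mapping $f\colon D\to Z$ such that $f(p)\in B_p$ for all $p\in D$ and $f^{-1}(U)$ is coanalytic for every open $U\subset Z$.}
\vskip .1in

Part (i) is a consequence of Hurewicz's theorem \cite[Theorem~21.18]{Kech}. Indeed, by that theorem $B_p$ fails to be $\sigma$-compact
exactly when its preimage under some continuous mapping $C\to Z$ is comeager and has empty interior.
This defines a Souslin set of points $p$ by \cite[Theorem~16.1]{Kech}.
Part (ii) is Saint Raymond's theorem~\cite{SR}, see also \cite[Theorem~35.46]{Kech}.

Part (iii) is the effective version of the Arsenin--Kunugui theorem, written in classical terms.
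To read it off from~\cite{Mos}, embed $Z$ into the Hilbert cube, choose $p_0$ such that $B$ is $\Delta^1_1(p_0)$,
and let $D$ consist of all $p$ for which $B_p$ contains a $\Delta^1_1(p_0,p)$ point.
Every nonempty $\sigma$-compact $\Delta^1_1(p_0,p)$ set contains such a point, by a theorem of Louveau \cite[4F.15]{Mos}.
The strong $\Delta$-selection principle \cite[4D.6]{Mos} gives a $\Pi^1_1(p_0)$-recursive partial function $f$
with domain $D$ and $f(p)\in B_p$. For such a function the domain and the preimages of open sets are coanalytic.

Part (iii) is needed only for the next lemma. For Souslin spaces $T$ the lemma is the usual
Arsenin--Kunugui theorem, see \cite{Del} or Theorem~A in~\cite{BM}.

\begin{lemma}\label{l-sel}
Let $Z$ be a compact metric space, $B\in\cT\otimes\cB(Z)$, and $T_B=\{t\colon B_t\ne\emptyset\}$.
Then $T_B\in\cS(\cT)$. If all $B_t$ are $\sigma$-compact, then $T_B\in\Delta(\cT)$ and there is a
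$\Delta(\cT)$-measurable mapping $\zeta\colon T_B\to Z$ with $\zeta(t)\in B_t$.
\end{lemma}
\begin{proof}
Only countably many sets of $\cT$ are involved in~$B$. Their indicators form a measurable mapping $e\colon T\to C$,
and $B_t=B'_{e(t)}$ for some Borel set $B'\subset C\times Z$.
Preimages of Souslin sets under $e$ belong to $\cS(\cT)$. Applying this to the projection of $B'$ we get $T_B\in\cS(\cT)$.

Let all $B_t$ be $\sigma$-compact, and take $D$ and $f$ from Theorem~A(iii) for~$B'$.
Then $T_B=e^{-1}(D)$, so $T\setminus T_B\in\cS(\cT)$.
Put $\zeta=f\circ e$. For every open $U$ we have $T\setminus\zeta^{-1}(U)\in\cS(\cT)$.
Writing $Z\setminus U=\bigcap_n U_n$ with open $U_n$, we also obtain
$$
\zeta^{-1}(U)=T_B\cap\bigcup_n\bigl(T\setminus\zeta^{-1}(U_n)\bigr)\in\cS(\cT).
$$
Thus $\zeta^{-1}(U)\in\Delta(\cT)$.
\end{proof}

The next two selections, which also appear in \cite[Section~5]{BM}, need no enlargement of~$\cT$.

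\begin{lemma}\label{l-dense}
{\rm(i)} Let $\alpha_t,\beta_t$ be $\cT$-measurable families of measures on $C$ with $\|\alpha_t\|=\|\beta_t\|\le1$.
Then there are $\cT$-measurable families $\sigma^m_t\in\Pi(\alpha_t,\beta_t)$, $m\in\N$,
that form a dense subset of $\Pi(\alpha_t,\beta_t)$ for every~$t$.

{\rm(ii)} For any $\cT$-measurable families $\sigma^n_t\in\cM$, $n\in\N$, there is a $\cT$-measurable family $\tau_t$
such that, for every $t$, some subsequence of $\{\sigma^n_t\}$ converges to~$\tau_t$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{l-sel} over compact metric parameter spaces, where it gives Borel selections, and compose
these selections with the given families.

(i) The parameters are the pairs $(\alpha,\beta)$ with $\|\alpha\|=\|\beta\|\le1$.
Let $V_m$ run through the closed balls in $\cM$ with rational radii and centers in a countable dense set.
Select a point of $\Pi(\alpha,\beta)\cap V_m$ on the Borel set where this intersection is nonempty,
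and a point of $\Pi(\alpha,\beta)$ elsewhere.

(ii) The parameter space is $\cM^\N$. The pairs consisting of a sequence and one of its cluster points
form a Borel set with nonempty compact sections.
\end{proof}

Let $g\colon C\times C\to[0,+\infty]$ be a Borel function and $\|\alpha\|=\|\beta\|\le1$.
We say that $(g,\alpha,\beta)$ satisfies (L$'$) if there are a Borel set $C_0$ of full $\alpha$-measure and
increasing compact sets $Q_k$ with $\beta(C\setminus Q_k)\to0$ such that the restriction of $g(u,\cdot)$ to $Q_k$ is
lower semicontinuous for all $u\in C_0$ and all~$k$. In (U$'$) these restrictions are required to be upper semicontinuous.
In (F$'$) the sets $\{v\in Q_k\colon g(u,v)<c\}$ are required to be $\sigma$-compact.
All three conditions persist if $g$ is replaced by $g\wedge n$ and the measures are replaced by smaller ones.
Parts (i)--(iii) of the next lemma are familiar from the theory of Young measures.

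\begin{lemma}\label{l-semi}
{\rm(i)} For Borel sets $A,B\subset C$ the function $\sigma\mapsto\sigma(A\times B)$ is continuous on $\Pi(\alpha,\beta)$.

{\rm(ii)} Under {\rm(L$'$)} the function $I_g$ is lower semicontinuous on $\Pi(\alpha,\beta)$.

{\rm(iii)} If $g$ is bounded and {\rm(U$'$)} holds, then $I_g$ is upper semicontinuous on $\Pi(\alpha,\beta)$.

{\rm(iv)} If $g$ is bounded and {\rm(F$'$)} holds, then all sets $\{\sigma\in\Pi(\alpha,\beta)\colon I_g(\sigma)<c\}$
are $\sigma$-compact.
\end{lemma}
\begin{proof}
(i) This is clear for clopen sets. The general case follows by uniform approximation, since on $\Pi(\alpha,\beta)$
$$
|\sigma(A\times B)-\sigma(A'\times B')|\le\alpha(A\triangle A')+\beta(B\triangle B').
$$

(ii) Fix $c\ge0$ and $k$. The Borel set $F=\{g\le c\}\cap(C_0\times Q_k)$ has compact sections~$F_u$.
Let $V_1,V_2,\ldots$ be all clopen subsets of $C$. The sets $A_j=\{u\colon F_u\cap V_j=\emptyset\}$ are coanalytic,
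and the complement of $F$ is $\bigcup_j A_j\times V_j$.
Choose Borel sets $A_j'\subset A_j$ with $\alpha(A_j\setminus A'_j)=0$. For all $\sigma\in\Pi(\alpha,\beta)$ we have
$$
\|\alpha\|-\sigma(F)=\sup_m\sigma\Bigl(\bigcup_{j\le m}A'_j\times V_j\Bigr).
$$
By (i) this is a lower semicontinuous function of~$\sigma$. It differs from $\sigma(g>c)$ by at most
$\beta(C\setminus Q_k)$, so $\sigma\mapsto\sigma(g>c)$ is lower semicontinuous too.
Now apply Fatou's lemma to $I_g(\sigma)=\int_0^\infty\sigma(g>c)\,dc$.

(iii) Apply (ii) to $n-g$, where $g\le n$.

(iv) Let $g\le n$ and $Q=\bigcup_kQ_k$. For each positive rational $r$, Theorem~A(ii) represents
$\{g<r\}\cap(C_0\times Q)$ as a countable union of Borel sets with compact sections.
Arrange all these sets in a sequence $F_i$, and let $r_i$ be the number for which $F_i$ was obtained.
Let $g_m(z)$ be the least of the number $n$ and the numbers $r_i$ with $i\le m$ and $z\in F_i$.
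The functions $g_m$ are Borel and lower semicontinuous in the second variable.
They decrease to $g$ on $C_0\times Q$, which has full measure for every plan.
Hence $I_g=\inf_mI_{g_m}$ on $\Pi(\alpha,\beta)$, and
$$
\{I_g<c\}=\bigcup_{m,j}\{I_{g_m}\le c-1/j\}.
$$
The sets on the right are compact by~(ii).
\end{proof}

We now reduce the general problem to a problem on $C\times C$.

\begin{lemma}\label{l-red}
For the data of Section~{\rm3} there are measurable mappings $p\colon X\to C$, $q\colon Y\to C$ and a
$\cT\otimes\cB(C\times C)$-measurable function $g$ with values in $[0,+\infty]$ such that
$$
h(t,x,y)=g(t,p(x),q(y)).
$$
The measures $\mu'_t=\mu_t\circ p^{-1}$ and $\nu'_t=\nu_t\circ q^{-1}$ have the following properties.

{\rm(i)} Every family $\sigma'_t\in\Pi(\mu'_t,\nu'_t)$ is the image under $p\times q$ of a family
$\sigma_t\in\Pi(\mu_t,\nu_t)$, which is $\cT$-measurable if $\sigma'_t$ is.
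In particular, $I_{h_t}(\sigma_t)=I_{g_t}(\sigma'_t)$ and $K(t)=K_{g_t}(\mu'_t,\nu'_t)$.

{\rm(ii)} Conditions {\rm(L)}, {\rm(U)} and {\rm(F)} imply, respectively, {\rm(L$'$)}, {\rm(U$'$)} and {\rm(F$'$)}
for all triples $(g_t,\mu'_t,\nu'_t)$.
\end{lemma}
\begin{proof}
The function $h$ remains measurable when $\cA$ and $\cB(Y)$ are replaced by suitable countably generated
sub-$\sigma$-algebras. Take the indicators of their generators as the coordinates of $p$ and~$q$.
Then $g$ exists by the factorization lemma for measurable functions.

(i) Let $[u]_n$ be the set of points of $C$ whose first $n$ coordinates agree with those of~$u$. For $A\in\cA$ put
$$
a_A(t,u)=\limsup_{n\to\infty}\frac{\mu_t(A\cap p^{-1}([u]_n))}{\mu'_t([u]_n)},\qquad 0/0=0 .
$$
This function is jointly measurable. By the martingale convergence theorem, $a_A(t,\cdot)$ is a density of
$(\one_A\mu_t)\circ p^{-1}$ with respect to~$\mu'_t$.
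Define $b_B(t,v)$ for $B\in\cB(Y)$ in the same way, and set
\begin{equation}\label{e-lift}
\sigma_t(A\times B)=\int a_A(t,u)\,b_B(t,v)\,\sigma'_t(du\,dv).
\end{equation}
This expression is nonnegative and additive in $A$ and in $B$. It therefore defines a finitely additive function on the algebra
of finite unions of measurable rectangles, with marginals $\mu_t$ and~$\nu_t$.

Countable additivity follows from the theorem of Marczewski and Ryll-Nardzewski~\cite{MRN}, whose proof we recall.
Let the sets $E_n$ of this algebra decrease and let $\sigma_t(E_n)\ge\delta>0$.
Since $\nu_t$ is Radon, we can replace the second sides of the rectangles forming $E_n$ by compact subsets and obtain
$E'_n\subset E_n$ with $\sigma_t(E_n\setminus E'_n)\le\delta2^{-n-1}$.
Then $F_n=E'_1\cap\cdots\cap E'_n$ satisfies $\sigma_t(F_n)\ge\delta/2$.
The projections of $F_n$ on $X$ belong to~$\cA$, decrease, and have $\mu_t$-measure at least $\delta/2$.
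So they have a common point~$x$. The sections $(F_n)_x$ are nonempty, compact and decreasing, whence $\bigcap_nE_n\ne\emptyset$.

Thus $\sigma_t$ extends to a plan. Its image is $\sigma'_t$, because $a_{p^{-1}(E)}(t,\cdot)=\one_E$
holds $\mu'_t$-almost everywhere, and similarly for~$b$.
Measurability in $t$ passes from \eqref{e-lift} to all sets by the monotone class theorem.
The transportation costs agree since, conversely, $p\times q$ takes plans to plans of the same cost.

(ii) Fix $t$. By Luzin's theorem there are increasing compact sets $Y_k\subset Y$ with $\nu_t(Y_k)\to1$
on which $q$ is continuous. The sets $Q_k=q(Y_k)$ are compact and $\nu'_t(Q_k)\to1$.
For every interval $E\subset[0,+\infty]$ we have
$$
\{v\in Q_k\colon g(t,p(x),v)\in E\}=q\bigl(\{y\in Y_k\colon h(t,x,y)\in E\}\bigr).
$$
Take $E=[0,c]$ in case (L), $E=[c,+\infty]$ in case (U), and $E=[0,c)$ in case~(F), with rational~$c$.
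Let $C_1$ be the set of $u$ such that all these sets $\{v\in Q_k\colon g(t,u,v)\in E\}$
are compact (in the first two cases) or $\sigma$-compact (in the third).
By the displayed equality $p(x)\in C_1$ for $\mu_t$-almost every~$x$, so $C_1$ has outer $\mu'_t$-measure~$1$.

The set $C_1$ is coanalytic. In the third case this follows from Theorem~A(i). In the first two cases it holds because
a subset of $C$ is noncompact exactly when it contains a sequence converging to a point outside it.
Hence $C_1$ contains a Borel set $C_0$ of full $\mu'_t$-measure, as required.
\end{proof}

Up to and including Proposition~\ref{p-trunc} we work with a problem on $C\times C$, denoting its cost by $g$ and its
marginals by $\mu_t$ and~$\nu_t$. We say that this problem has \emph{measurable truncations} if the following holds
for all $n\in\N$, all $\delta>0$, and all $\cT$-measurable families $\alpha_t\le\mu_t$, $\beta_t\le\nu_t$ with
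$\|\alpha_t\|=\|\beta_t\|$: the function $t\mapsto K_{g_t\wedge n}(\alpha_t,\beta_t)$ is $\cT$-measurable, and there is a
$\cT$-measurable family of plans in $\Pi(\alpha_t,\beta_t)$ that are $\delta$-optimal for $g_t\wedge n$.
In this case the function
$$
L(t)=\sup_nK_{g_t\wedge n}(\mu_t,\nu_t)
$$
is $\cT$-measurable. Obviously $L(t)\le K_{g_t}(\mu_t,\nu_t)$.

\begin{lemma}\label{l-bdd}
The problem has measurable truncations in each of the following cases{\rm:}

{\rm(a)} all triples $(g_t,\mu_t,\nu_t)$ satisfy {\rm(U$'$);}

{\rm(b)} all these triples satisfy {\rm(F$'$)} and $\Delta(\cT)=\cT$.
\end{lemma}
\begin{proof}
Write $k(t)=K_{g_t\wedge n}(\alpha_t,\beta_t)$. In case (a) take $\sigma^m_t$ from Lemma~\ref{l-dense}(i).
By Lemma~\ref{l-semi}(iii) we have $k(t)=\inf_mI_{g_t\wedge n}(\sigma^m_t)$.
So $k$ is measurable, and we can choose the first $m$ for which $\sigma^m_t$ is $\delta$-optimal.

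In case (b), for any measurable real function $c$ on $T$, the set
$$
\{(t,\sigma)\colon \sigma\in\Pi(\alpha_t,\beta_t),\ I_{g_t\wedge n}(\sigma)<c(t)\}
$$
belongs to $\cT\otimes\cB(\cM)$. Its sections are $\sigma$-compact by Lemma~\ref{l-semi}(iv).
For constant $c$ its projection is $\{k<c\}$, so $k$ is measurable by Lemma~\ref{l-sel}.
The same lemma with $c=k+\delta$ gives the plans.
\end{proof}

To remove the truncation we cannot simply take a limit of plans, because $I_{g_t}$ need not be lower semicontinuous.
We use instead the fact that the transportation cost is semicontinuous in the marginals for every bounded Borel cost.
The cost is viewed as a convex function of the densities, as in~\cite{BLS}.

\begin{lemma}\label{l-marg}
Let $\mu,\nu$ be probability measures on $C$ and let $f\colon C\times C\to[0,n]$ be Borel.
Suppose that $\alpha_k\le\mu$, $\beta_k\le\nu$, $\|\alpha_k\|=\|\beta_k\|$, and that $\alpha_k\to\alpha$ and $\beta_k\to\beta$
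on every Borel set. Then
$$
K_f(\alpha,\beta)\le\liminf_{k\to\infty}K_f(\alpha_k,\beta_k).
$$
\end{lemma}
\begin{proof}
We first show that any two pairs of marginals satisfy
\begin{equation}\label{e-lip}
K_f(\alpha,\beta)\le K_f(\alpha',\beta')+n\bigl(\|\alpha-\alpha'\|+\|\beta-\beta'\|\bigr).
\end{equation}
Let $\pi'\in\Pi(\alpha',\beta')$. Let $a$ and $b$ be the densities of $\alpha\wedge\alpha'$ and $\beta\wedge\beta'$
with respect to $\alpha'$ and~$\beta'$. The measure $a(u)b(v)\pi'\le\pi'$ has marginals dominated by $\alpha$ and~$\beta$.
Since $ab\ge a+b-1$, its mass is at least $\|\alpha\|-\|\alpha-\alpha'\|-\|\beta-\beta'\|$.
Adding any plan between the missing parts of $\alpha$ and $\beta$ gives \eqref{e-lip}.

Identify pairs of measures of equal mass dominated by $(\mu,\nu)$ with their densities.
They form a closed convex set in $L^1(\mu)\times L^1(\nu)$. On this set $K_f$ is convex, and it is norm continuous by \eqref{e-lip}.
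Hence it is weakly lower semicontinuous. The densities of $(\alpha_k,\beta_k)$ converge weakly to those of $(\alpha,\beta)$,
which proves the lemma.
\end{proof}

The next step replaces constant truncation levels by sums of functions of one variable. These functions need not be integrable.

\begin{lemma}\label{l-split}
Suppose that the problem has measurable truncations. Let $\varphi,\psi\colon T\times C\to\N$ be measurable,
let $w_t(u,v)=\varphi(t,u)+\psi(t,v)$, and let $\eps>0$. Then there is a $\cT$-measurable family
$\pi_t\in\Pi(\mu_t,\nu_t)$ with
$$
\int g_t\wedge w_t\,d\pi_t\le L(t)+\eps\quad\hbox{for all } t.
$$
\end{lemma}
\begin{proof}
Choose measurable families $\sigma^n_t\in\Pi(\mu_t,\nu_t)$ that are $(1/n)$-optimal for $g_t\wedge n$,
and take $\tau_t\in\Pi(\mu_t,\nu_t)$ from Lemma~\ref{l-dense}(ii). The rectangles
$$
P^{ij}_t=\{u\colon\varphi(t,u)=i\}\times\{v\colon\psi(t,v)=j\},\qquad i,j\ge1,
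$$
partition $C\times C$. Let $\alpha^{ij}_t$ and $\beta^{ij}_t$ be the marginals of the restriction of $\tau_t$ to $P^{ij}_t$.
These families are measurable, and their sums over $i,j$ are $\mu_t$ and~$\nu_t$.

Fix $t$ and a subsequence $\sigma^{n_k}_t\to\tau_t$. By Lemma~\ref{l-semi}(i), the marginals of the restrictions of
$\sigma^{n_k}_t$ to $P^{ij}_t$ converge to $\alpha^{ij}_t$ and $\beta^{ij}_t$ on every Borel set.
Since $n_k\ge i+j$ for large $k$, Lemma~\ref{l-marg} gives
$$
K_{g_t\wedge(i+j)}(\alpha^{ij}_t,\beta^{ij}_t)\le\liminf_{k\to\infty}\int_{P^{ij}_t}g_t\wedge n_k\,d\sigma^{n_k}_t .
$$
Summing and using Fatou's lemma, we get
$$
\sum_{i,j}K_{g_t\wedge(i+j)}(\alpha^{ij}_t,\beta^{ij}_t)\le L(t).
$$
Now choose measurable families $\pi^{ij}_t\in\Pi(\alpha^{ij}_t,\beta^{ij}_t)$ that are $\eps2^{-i-j}$-optimal for
$g_t\wedge(i+j)$. The marginals force $\pi^{ij}_t$ to be concentrated on the rectangle $P^{ij}_t$, where $w_t=i+j$.
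Hence $\pi_t=\sum_{i,j}\pi^{ij}_t$ is the required family.
\end{proof}

The part of $\pi_t$ lying in $\{g_t>w_t\}$ will be moved by means of the following explicit construction.

\begin{lemma}\label{l-switch}
Let $\alpha,\beta$ be probability measures on $C$ and let $S\subset C\times C$ be a Borel set such that
$$
\beta(C\setminus S_u)\le1/4\ \hbox{ for $\alpha$-a.e. } u,\qquad
\alpha(C\setminus S^v)\le1/4\ \hbox{ for $\beta$-a.e. } v.
$$
Then some plan in $\Pi(\alpha,\beta)$ is concentrated on~$S$.
If $\alpha$ and $\beta$ form measurable families and the indicator of $S$ is jointly measurable in the parameter and the point,
then these plans can be chosen to form a measurable family.
\end{lemma}
\begin{proof}
Let $m=\alpha\otimes\beta$, so that $m(S)\ge3/4$. For $z=(u,v)$ put
$D(z)=S\cap(S^v\times S_u)$. Then $m(D(z))\ge1/4$ for $m$-almost every~$z$.
On pairs $z=(u,v)$, $z'=(u',v')$ consider the measure
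$$
\gamma(dz\,dz')=\frac{(1-\one_S(z))\,\one_{D(z)}(z')}{m(D(z))}\,m(dz)\,m(dz'),
$$
where the density is taken to be zero if $m(D(z))=0$.
Let $\gamma_1,\gamma_2,\gamma_3,\gamma_4$ be its images under the mappings that take $(z,z')$ to
$(u,v)$, $(u',v')$, $(u,v')$, $(u',v)$, respectively. Then
$$
\gamma_1=(1-\one_S)m,\qquad \gamma_2\le4(1-m(S))\one_Sm\le\one_Sm .
$$
The measures $\gamma_3$ and $\gamma_4$ are concentrated on $S$ by the definition of $D(z)$,
and $\gamma_3+\gamma_4$ has the same marginals as $\gamma_1+\gamma_2$. Therefore
$$
m-\gamma_1-\gamma_2+\gamma_3+\gamma_4
$$
is nonnegative, belongs to $\Pi(\alpha,\beta)$, and is concentrated on~$S$.
All the operations used preserve measurability in a parameter.
\end{proof}

\begin{proposition}\label{p-trunc}
Suppose that the problem has measurable truncations and that $g_t<\infty$ almost everywhere with respect to
$\mu_t\otimes\nu_t$ for every~$t$. Then $K_{g_t}(\mu_t,\nu_t)=L(t)$ for all $t$,
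and for every $\eps>0$ there is a $\cT$-measurable family of $\eps$-optimal plans for~$g_t$.
\end{proposition}
\begin{proof}
It suffices to construct, for $0<\eps\le1$, a measurable family of plans with $I_{g_t}(\sigma_t)\le L(t)+3\eps$.
On the measurable set $\{L=\infty\}$ we take $\sigma_t=\mu_t\otimes\nu_t$.

Let $\varphi(t,u)$ be the least $k\in\N$ with $\nu_t(v\colon g(t,u,v)>k)\le1/16$.
By Fubini's theorem such $k$ exists for $\mu_t$-almost every $u$; where it does not exist, put $\varphi(t,u)=1$.
Define $\psi(t,v)$ symmetrically. Both functions are jointly measurable. Put
$$
w_t(u,v)=\varphi(t,u)+\psi(t,v),\qquad S(t)=\{g_t\le w_t\}.
$$
For $\mu_t$-almost every $u$ and $\nu_t$-almost every $v$ we have
\begin{equation}\label{e-large}
\nu_t(C\setminus S(t)_u)\le1/16,\qquad \mu_t(C\setminus S(t)^v)\le1/16 .
\end{equation}
Let $J(t)$ be the least $J\in\N$ with
$\mu_t(\varphi(t,\cdot)>J)+\nu_t(\psi(t,\cdot)>J)\le1/2$, and let
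$$
\eta(t)=\frac{\eps}{2J(t)},\qquad N(t)=\Bigl\lceil\frac{16(L(t)+1)}{\eta(t)}\Bigr\rceil ,
$$
with $N(t)=1$ if $L(t)=\infty$. These functions are measurable.
Lemma~\ref{l-split} applied to $N\varphi$ and $N\psi$ gives a measurable family $\pi_t\in\Pi(\mu_t,\nu_t)$ with
\begin{equation}\label{e-pi}
\int g_t\wedge(N(t)w_t)\,d\pi_t\le L(t)+\eps .
\end{equation}

From now on $L(t)<\infty$, and we omit $t$ from the notation. Put
$$
G=\{g>Nw\},\qquad W=\{w\le2J\},\qquad \rho=\max(\one_G,\eta\one_W)\,\pi .
$$
Thus $\rho$ consists of the expensive part of $\pi$ together with a small multiple of a large part of~$\pi$.
We have $0\le\pi-\rho\le(1-\one_G)\pi$, so \eqref{e-pi} yields
\begin{equation}\label{e-keep}
\int g\,d(\pi-\rho)\le L+\eps .
\end{equation}
By \eqref{e-pi} and the choice of $N$ and $J$,
$$
\pi(G)\le\int_Gw\,d\pi\le\frac{L+1}{N}\le\frac{\eta}{16},\qquad \pi(W)\ge\frac12 .
$$
It follows that $\|\rho\|\ge\eta/2$ and
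\begin{equation}\label{e-weight}
\int w\,d\rho\le\frac{\eta}{16}+2J\eta\le2\eps .
\end{equation}
Moreover, for every Borel set $E\subset C\times C$,
$$
\frac{\rho(E)}{\|\rho\|}\le\frac{\eta/16+\eta\pi(E)}{\eta/2}=\frac18+2\pi(E).
$$
Let $\alpha$ and $\beta$ be the marginals of $\rho/\|\rho\|$. Then $\alpha\ll\mu$, $\beta\ll\nu$, and
$\alpha(A)\le1/8+2\mu(A)$, $\beta(A)\le1/8+2\nu(A)$ for all Borel sets $A\subset C$.
By \eqref{e-large}, Lemma~\ref{l-switch} applies to $\alpha$, $\beta$ and~$S$.
Multiplying the resulting plan by $\|\rho\|$, we obtain a measure $\rho'$ that is concentrated on $S$,
has the same marginals as $\rho$, and is measurable in~$t$.
Since $w$ is a sum of nonnegative functions of one variable, \eqref{e-weight} gives
$$
\int g\,d\rho'\le\int w\,d\rho'=\int w\,d\rho\le2\eps .
$$
Together with \eqref{e-keep} this shows that the plan $\sigma=\pi-\rho+\rho'$ has cost at most $L+3\eps$.
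\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
For the first assertion replace $\cT$ by $\Delta(\cT)$. The data remain measurable, and now $\Delta(\cT)=\cT$.
By Lemma~\ref{l-red} it suffices to treat a problem on $C\times C$ satisfying~(L$'$).
By Lemma~\ref{l-semi}(ii) its minimum is attained for every~$t$, and for every measurable $c\colon T\to[0,+\infty]$ the set
$$
\{(t,\sigma)\colon\sigma\in\Pi(\mu_t,\nu_t),\ I_{g_t}(\sigma)\le c(t)\}\in\cT\otimes\cB(\cM)
$$
has compact sections. For constant $c$ its projection is $\{K\le c\}$, so $K$ is measurable by Lemma~\ref{l-sel}.
The same lemma with $c=K$ gives a measurable family of optimal plans.

Now suppose that (L) and (U) hold, and keep the original $\sigma$-algebra.
The problem obtained from Lemma~\ref{l-red} satisfies (L$'$) and has measurable truncations by Lemma~\ref{l-bdd}(a).
Choose measurable families $\sigma^n_t\in\Pi(\mu_t,\nu_t)$ that are $(1/n)$-optimal for $g_t\wedge n$, and take
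$\tau_t$ from Lemma~\ref{l-dense}(ii). If $\sigma^{n_k}_t\to\tau_t$, then Lemma~\ref{l-semi}(ii) gives, for every~$m$,
$$
I_{g_t\wedge m}(\tau_t)\le\liminf_{k\to\infty}I_{g_t\wedge n_k}(\sigma^{n_k}_t)\le K(t).
$$
Letting $m\to\infty$ we see that $\tau_t$ is optimal. Hence $K(t)=I_{g_t}(\tau_t)$ is $\cT$-measurable,
and Lemma~\ref{l-red}(i) transfers the plans to $X\times Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
In case (i) we again replace $\cT$ by $\Delta(\cT)$. In both cases we pass to $C\times C$ by Lemma~\ref{l-red}.
The new cost is finite almost everywhere, since $\mu'_t\otimes\nu'_t$ is the image of $\mu_t\otimes\nu_t$.
The new problem has measurable truncations by Lemma~\ref{l-bdd}.
Proposition~\ref{p-trunc} shows that $K=L$ is measurable and gives measurable $\eps$-optimal plans,
which we transfer to $X\times Y$ by Lemma~\ref{l-red}(i).

Suppose that in case (i) there is exactly one optimal plan for every~$t$.
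By Lemma~\ref{l-red}(i) the same is true for the new problem. Since $K$ is measurable, the pairs $(t,\sigma)$ with
$\sigma$ optimal form a set in $\cT\otimes\cB(\cM)$ with one-point sections.
By Lemma~\ref{l-sel} these plans form a measurable family. The family on $X\times Y$ given by Lemma~\ref{l-red}(i)
is measurable and optimal, so it is the family of unique optimal plans.
\end{proof}

\section{The sharpness of the hypotheses}

In this section $X=Y=C$ and $\mu_t=\nu_t=\lambda$. For $z\in C$ let $\lambda^z\in\Pi(\lambda,\lambda)$ be the image of
$\lambda$ under $x\mapsto(x,x+z)$. It is the only plan concentrated on $\{x+y=z\}$.
As in \cite[Theorem~2.1]{Ton}, it follows that
\begin{equation}\label{e-shift}
K(t)=\inf_{z\in C}H(t,z)\quad\hbox{if}\quad h(t,x,y)=H(t,x+y).
\end{equation}

Let $\Sigma$ be the set of finite sequences of natural numbers, including the empty sequence.
We write $si$ for the sequence $s$ followed by $i$, and $a|k$ for the first $k$ terms of $a\in\N^\N$.
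For a set $A$ of the form \eqref{e-souslin}, let $R_t\subset\Sigma$ consist of the empty sequence and all
$(a_1,\ldots,a_k)$ with $t\in A_{a_1}\cap\cdots\cap A_{a_1,\ldots,a_k}$.
Then $R_t$ is a tree, that is, it contains the initial segments of its elements,
and $\{t\colon s\in R_t\}\in\cT$ for every~$s$. A branch of $R_t$ is a point $a\in\N^\N$ with $a|k\in R_t$ for all~$k$.
The tree $R_t$ has a branch if and only if $t\in A$.

The next lemma turns a bianalytic function into a mapping with a measurable graph.
It uses the game comparing two trees, which goes back to Blackwell~\cite{Bl}.

\begin{lemma}\label{l-graph}
For every $\Delta(\cT)$-measurable $f\colon T\to[0,1]$ there are a mapping $\xi\colon T\to C$ whose graph belongs to
$\cT\otimes\cB(C)$ and a continuous function $\ell\colon C\to[0,1]$ such that $f=\ell\circ\xi$.
\end{lemma}
\begin{proof}
First let $f=\one_A$ with $A\in\Delta(\cT)$. Let $R_t$ and $R'_t$ be the trees associated with $A$ and $T\setminus A$.
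For each $t$ exactly one of them has a branch. Let $W_t$ be the set of pairs $(s,r)\in R_t\times R'_t$ in which $s$ and $r$ have
the same length. Consider the following conditions on $z\in\{0,1\}^{\Sigma\times\Sigma}$:
$z(s,r)=0$ for $(s,r)\notin W_t$, and for $(s,r)\in W_t$
\begin{equation}\label{e-game}
z(s,r)=1\iff\exists\, i\ \bigl[\,si\in R_t\ \hbox{ and }\ z(si,rj)=1\ \hbox{ for all $j$ with } rj\in R'_t\,\bigr].
\end{equation}
These countably many conditions define a set of pairs $(t,z)$ in $\cT\otimes\cB(C)$.
The right side of \eqref{e-game} involves only the values of $z$ at immediate extensions of $(s,r)$ in~$W_t$.
There is no infinite chain of extensions in $W_t$, since it would give branches of both trees.
By well-founded recursion, for each $t$ there is exactly one solution $z=\xi(t)$.

We claim that $z(\emptyset,\emptyset)=\one_A(t)$.
Let $t\in A$ and let $a$ be a branch of~$R_t$. If $(a|k,r)\in W_t$ and $z(a|k,r)=0$, then by \eqref{e-game}
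there is $j$ with $rj\in R'_t$ and $z(a|(k+1),rj)=0$. Thus $z(\emptyset,\emptyset)=0$ would produce a branch of $R'_t$,
which is impossible.
Now let $t\notin A$ and let $b$ be a branch of~$R'_t$. If $z(s,b|k)=1$, then there is $i$ with $si\in R_t$ and
$z(si,b|(k+1))=1$. Thus $z(\emptyset,\emptyset)=1$ would produce a branch of $R_t$, which is again impossible.

In general, binary expansion gives $f=\sum_{n\ge1}2^{-n}\one_{A_n}$ with $A_n\in\Delta(\cT)$.
Let $\xi_n$ be the mapping constructed for $A_n$. Identifying $(\{0,1\}^{\Sigma\times\Sigma})^\N$ with~$C$, we take
$\xi=(\xi_n)$ and $\ell((z_n))=\sum_n2^{-n}z_n(\emptyset,\emptyset)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Take $\xi$ and $\ell$ from Lemma~\ref{l-graph}, and let $\Gamma$ be the graph of~$\xi$. For (i) put
$$
h(t,x,y)=1-\bigl(1-\ell(x+y)\bigr)\one_\Gamma(t,x+y).
$$
This function is $\cT\otimes\cB(C\times C)$-measurable. The function $h_t$ equals $f(t)\le1$ on the closed set
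$\{x+y=\xi(t)\}$ and equals $1$ elsewhere, so it is lower semicontinuous. By \eqref{e-shift} we have $K=f$.

For (ii) put $h(t,x,y)=1-\one_\Gamma(t,x+y)$. Then $K=0$, the only optimal plan is $\sigma_t=\lambda^{\xi(t)}$, and
$\int\ell(x+y)\,d\sigma_t=f(t)$.

Taking $f=\one_A$ with $A\in\Delta(\cT)$ proves necessity in the last two assertions of the theorem.
Sufficiency is Theorem~\ref{t1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
By Lemma~\ref{l-red}, the set $\{K<c\}$ is the projection of a set in $\cT\otimes\cB(\cM)$.
It belongs to $\cS(\cT)$ by Lemma~\ref{l-sel}. So (a) implies (b), and (b) clearly implies (c) and~(d).
Let $A\in\cS(\cT)$ and let $R_t$ be the associated trees. We show that each of (c) and (d) implies $A\in\cT$.

For (c), identify $\N^\N$ with a $G_\delta$ subset of $C$, and let $B$ be the set of pairs $(t,a)$ such that
$a$ is a branch of~$R_t$. Then $B\in\cT\otimes\cB(C)$. The sections $B_t$ are closed in $\N^\N$, hence $G_\delta$ in~$C$.
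The cost $h(t,x,y)=1-\one_B(t,x+y)$ is as in (c), and $K=1-\one_A$ by \eqref{e-shift}.

For (d), index the coordinates of $C$ by $\Sigma$. For $s\in\Sigma$ let $F_s$ be the closed set of pairs $(x,y)$ such that
$$
(x_s,y_s)=(0,1),\qquad (x_r,y_r)=(1,0)\ \hbox{ for all proper initial segments $r$ of $s$},
$$
and $x_r=y_r$ for all other~$r$. The clopen set $O_s=\{x_s=0,\ y_s=1\}$ contains $F_s$ and is disjoint from
every $F_r$ with $r\ne s$. So the sets $F_s$ are pairwise disjoint, and the set
$$
E_t=\bigcup_{s\in R_t}F_s
$$
is relatively closed in the open set $\bigcup_{s\in R_t}O_s$.
Let $h_t=0$ on $E_t$ and $h_t=+\infty$ elsewhere. This cost is jointly measurable and is as in~(d).
We have $K(t)=0$ if some plan is concentrated on $E_t$, and $K(t)=+\infty$ otherwise.
It remains to show that such a plan exists exactly when $t\in A$.

Let $a$ be a branch of $R_t$. Regard $x_{a|0},x_{a|1},\ldots$ as the digits of a dyadic integer.
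Let $\theta(x)$ be obtained by adding $1$ to this integer and leaving the other coordinates unchanged.
The mapping $\theta$ preserves~$\lambda$. For almost every $x$ there is a least $k$ with $x_{a|k}=0$, and then
$(x,\theta(x))\in F_{a|k}$. Hence the image of $\lambda$ under $x\mapsto(x,\theta(x))$ is a plan concentrated on~$E_t$.

Conversely, let a plan $\sigma$ be concentrated on $E_t$. Then $\sigma(F_s)>0$ for some $s$, and every such $s$ lies in~$R_t$.
Since the marginals are equal, $\int(y_s-x_s)\,d\sigma=0$ for every $s$, which means that
$$
\sigma(F_s)=\sum_{r\ {\rm properly\ extends}\ s}\sigma(F_r).
$$
Thus every $s$ with $\sigma(F_s)>0$ has a proper extension with the same property. This gives a branch of $R_t$, so $t\in A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
There is a closed set $B\subset\N^\N\times\N^\N$ with nonempty sections $B_t$ that contains no graph of a Borel mapping
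defined on $\N^\N$ \cite[Exercise~18.17]{Kech}. Identify the second factor with a $G_\delta$ subset of~$C$.
Then the complement of $B$ in $T\times C$ is the union of a sequence of closed sets~$E_n$. The function
$$
h(t,x,y)=\sum_{n=1}^\infty2^{-n}\one_{E_n}(t,x+y)
$$
is upper semicontinuous and vanishes exactly when $x+y\in B_t$.
Hence $K(t)=0$, and $\lambda^z$ is optimal for every $z\in B_t$.

Suppose that $\sigma_t$ is a Borel family of optimal plans. Their images $m_t$ under $(x,y)\mapsto x+y$ form a Borel family
of probability measures with $m_t(B_t)=1$. By the theorem of Blackwell and Ryll-Nardzewski~\cite{BR}
(see \cite[Corollary~18.7]{Kech}), a Borel set in a product of Polish spaces whose sections have positive measure
for a Borel family of probability measures contains the graph of a Borel mapping. This contradicts the choice of~$B$.
\end{proof}

\end{document}
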